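\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\textbf{A short proof of the tail dependence classification for a spatiotemporal mixture model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Li, Hector, Reich and Majumder that the largest weight in their simplified mixture model determines asymptotic dependence in space, in time and in both. We condition on every term except the dominant one. An exceedance then becomes the event that a uniform variable is small, and the theorem follows by dominated convergence. The proof needs neither the hypoexponential distribution nor the theory of regular variation, and it allows ties among the smaller weights. The same argument gives the value of the tail dependence coefficient and extends to the full model with Brown--Resnick components.
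\end{abstract}

\section{Introduction}\label{s:intro}

The damage caused by a flood depends on how far it extends and how long it lasts. A model for extreme streamflow must therefore describe whether very high flows occur together, both across sites and across days. Two observations are \emph{asymptotically dependent} if the chance that one is extreme, given that the other is, has a positive limit as the threshold grows. They are \emph{asymptotically independent} if this limit is zero.

Mixture models let the data choose between these regimes. \citet{huser2019} and \citet{majumder2024} combine two spatial components, and \citet{delloro2025} study two-component models in space and time. \citet{li2026} use four components, one for each combination of spatial and temporal regimes. Their Theorem~1 states that, in a simplified version of the model, the component with the largest weight determines the regime. They prove it by computing the joint survival function exactly. This takes three double integrals for a spatial or temporal pair and six further integrals for a space-time pair. For the spatial pair, they check by computer algebra that the leading coefficients are nonzero.

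Related results are known for linear factor models \citep{krupskii2018} and for linear combinations of exponential-tailed variables \citep{zhang2023}. The shortest route to the theorem from earlier work that we know of uses the random scale constructions of \citet{engelke2019}. One exponentiates the mixture, splits it into a common factor and an individual factor, and verifies that these have regularly varying tails. Their Proposition~1 then applies if the common factor has the heavier tail, and their Proposition~5 applies otherwise. On this route the work is done inside the two propositions, which rest on the lemma of \citet{breiman1965} about tails of products.

\paragraph{Our contributions:} We prove the theorem from first principles, using a different split. We isolate only the dominant exponential variable and condition on everything else, whether it is common to the two observations or not. The conditional tail is then exactly exponential, so there is no asymptotic approximation to control. One integrable bound handles the margin, the dependent case and the independent case, and the positivity of the limit in the dependent case is immediate. With the same bound we treat the full model, which \citet{li2026} examined by simulation and left for future work.

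The device of conditioning on the lighter factor is not ours. It is the idea behind Breiman's lemma and its multivariate form \citep{basrak2002}, and the latter would also yield the extension to the full model. The expression for the positive limit in \eqref{e:chisimple} is an instance of Proposition~1 of \citet{engelke2019}. None of these results is used in our proofs.

Section~\ref{s:background} recalls the definitions, Section~\ref{s:model} states the models and results, and Section~\ref{s:discussion} discusses the scope of the argument. Appendix~A is the complete proof of the theorem. Appendices~B and~C prove two supplements on which it does not depend.

\section{Background}\label{s:background}

\subsection{$\chi$-coefficient}

Let $X$ and $X'$ have a common distribution that is unbounded above, with $\tau$ quantile $q(\tau)$. The coefficient $\chi$ is the limit of $P\{X>q(\tau)\mid X'>q(\tau)\}$ as $\tau\to1$. Since $q(\tau)\to\infty$, we have
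\begin{equation}\label{e:chi}
\chi=\lim_{y\to\infty}\frac{P(X>y,\,X'>y)}{P(X>y)}
\end{equation}
whenever the limit on the right exists. Asymptotic dependence means $\chi>0$, and asymptotic independence means $\chi=0$.

\subsection{Max-stable and inverted max-stable processes}\label{s:BR}

This subsection is needed only for the full model. Let $Z$ and $Z'$ be the values of a Brown--Resnick process with unit Fr\'echet margins at two points, and let $\gamma\in(0,\infty)$ be the semivariogram at their lag. Their joint distribution \citep{kabluchko2009} is
\begin{equation}\label{e:BR}
P(Z\le 1/a,\,Z'\le 1/b)=e^{-\ell(a,b)},\qquad \ell(a,b)=E\max(a,bL),\qquad a,b>0,
\end{equation}
where $\log L$ is normal with mean $-\gamma$ and variance $2\gamma$, so that $EL=1$. Both maps $z\mapsto-\log(1-e^{-1/z})$ and $z\mapsto1/z$ produce standard exponential margins. Applied to $Z$ and $Z'$, the first gives a \emph{Brown--Resnick pair} and the second an \emph{inverted Brown--Resnick pair} \citep{wadsworth2012}.

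\section{Spatiotemporal mixture model}\label{s:model}

\subsection{Tail model}

Let $\lambda_1,\ldots,\lambda_4$ be nonnegative weights that sum to one. At site $s$ and time $t$, the full model of \citet{li2026} is
\begin{equation}\label{e:full}
X(s,t)=\lambda_1R_{ST}(s,t)+\lambda_2R_S(s,t)+\lambda_3R_T(s,t)+\lambda_4W(s,t),
\end{equation}
where the four processes are independent and have standard exponential margins. The process $R_{ST}$ is Brown--Resnick in space and time, $R_S$ is Brown--Resnick in space and independent across times, $R_T$ is Brown--Resnick in time and independent across sites, and $W$ is inverted Brown--Resnick in space and time. The only property of the semivariograms that we use is that they are finite and positive at nonzero lags.

Their theorem concerns the simplified model
\begin{equation}\label{e:simple}
X(s,t)=\lambda_1R_1+\lambda_2R_2(t)+\lambda_3R_3(s)+\lambda_4R_4(s,t),
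\end{equation}
in which the variables $R_1$, $R_2(t)$, $R_3(s)$ and $R_4(s,t)$, over all $s$ and $t$, are independent standard exponentials.

\subsection{Asymptotic tail dependence}

We assume throughout that the largest weight is attained at a single index $j$. This is weaker than the assumption in \citet{li2026} that all four weights differ.

In either model, write the values of the process at two distinct points as $X=\sum_k\lambda_kR_k$ and $X'=\sum_k\lambda_kR_k'$, where $R_k$ and $R_k'$ are the values of the $k$th component. Put $a_k=\lambda_k/\lambda_j$, and collect the nondominant terms in
\begin{equation}\label{e:A}
A=\exp\Big(\sum_{k\ne j}a_kR_k\Big),\qquad A'=\exp\Big(\sum_{k\ne j}a_kR_k'\Big).
\end{equation}

\begin{theorem}[\citealp{li2026}]\label{t:main}
In model \eqref{e:simple}, let $s\ne s'$ and $t\ne t'$. The coefficient $\chi$ exists for each of the following pairs, and it is positive exactly when
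\begin{enumerate}
\item[(a)] $j\in\{1,2\}$, for the pair $X(s,t)$, $X(s',t)$;
\item[(b)] $j\in\{1,3\}$, for the pair $X(s,t)$, $X(s,t')$;
\item[(c)] $j=1$, for the pair $X(s,t)$, $X(s',t')$.
\end{enumerate}
When it is positive, its value is
\begin{equation}\label{e:chisimple}
\chi=\frac{E\min(A,A')}{EA}.
\end{equation}
\end{theorem}
Appendix~A contains the proof.

The calculation in \citet{li2026} also expresses $\chi$ as a rational function of the weights. The classification does not require such a formula, but one is easily recovered from \eqref{e:chisimple}, as shown in Appendix~B.

\begin{corollary}\label{c:value}
In Theorem~\ref{t:main}, suppose that the weights are distinct and $\chi>0$. Let $N$ be $\{3,4\}$ in (a), $\{2,4\}$ in (b) and $\{2,3,4\}$ in (c), with any index of weight zero removed. Then
\[
\chi=\Big\{\prod_{k\in N}(1-a_k)\Big\}\sum_{k,l\in N}\frac{w_kw_l\,(a_k+a_l)}{a_k+a_l-a_ka_l},
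\qquad w_k=\prod_{l\in N\setminus\{k\}}\frac{a_k}{a_k-a_l}.
\]
\end{corollary}

The proof of Theorem~\ref{t:main} places no restriction on the dependence between $A$ and $A'$. For this reason it carries over to the full model.

\begin{theorem}\label{t:full}
In model \eqref{e:full}, the coefficient $\chi$ exists for the three pairs in Theorem~\ref{t:main}, and it is positive in exactly the same cases. In those cases $(R_j,R_j')$ is a Brown--Resnick pair, and
\begin{equation}\label{e:chifull}
\chi=\frac{E\min(A,A'L)}{EA},
\end{equation}
where $L$ is the variable in \eqref{e:BR} for that pair, taken independent of $(A,A')$.
\end{theorem}
Appendix~C contains the proof.

\section{Discussion}\label{s:discussion}

The proof explains why only the largest weight matters. Given the other terms, the probability of a high exceedance is that of the dominant term alone, multiplied by $A$. This factor is at least one, so it cannot destroy asymptotic dependence. It has finite mean, so it cannot create asymptotic dependence either. The number of components plays no role. By Theorem~\ref{t:full}, the regime can also be read from the largest weight in the model that \citet{li2026} fitted to streamflow data.

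The argument has two limitations. It does not cover a tie for the largest weight, which is also excluded from the original theorem, because then $EA=\infty$. It also gives only the limit $\chi$, whereas the longer calculation of \citet{li2026} gives joint exceedance probabilities at finite thresholds for model \eqref{e:simple}.

\begin{thebibliography}{99}

\bibitem[Basrak et~al.(2002)]{basrak2002}
Basrak, B., Davis, R.~A., and Mikosch, T. (2002).
Regular variation of GARCH processes.
\emph{Stochastic Processes and their Applications}, 99:95--115.

\bibitem[Breiman(1965)]{breiman1965}
Breiman, L. (1965).
On some limit theorems similar to the arc-sin law.
\emph{Theory of Probability and its Applications}, 10:323--331.

\bibitem[Dell'Oro and Gaetan(2025)]{delloro2025}
Dell'Oro, L. and Gaetan, C. (2025).
Flexible space-time models for extreme data.
\emph{Spatial Statistics}, article 100916. arXiv:2411.19184.

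\bibitem[Engelke et~al.(2019)]{engelke2019}
Engelke, S., Opitz, T., and Wadsworth, J. (2019).
Extremal dependence of random scale constructions.
\emph{Extremes}, 22:623--666. Propositions are numbered as in arXiv:1803.04221.

\bibitem[Huser and Wadsworth(2019)]{huser2019}
Huser, R. and Wadsworth, J.~L. (2019).
Modeling spatial processes with unknown extremal dependence class.
\emph{Journal of the American Statistical Association}, 114:434--444.

\bibitem[Kabluchko et~al.(2009)]{kabluchko2009}
Kabluchko, Z., Schlather, M., and de~Haan, L. (2009).
Stationary max-stable fields associated to negative definite functions.
\emph{Annals of Probability}, 37:2042--2065.

\bibitem[Krupskii and Genton(2018)]{krupskii2018}
Krupskii, P. and Genton, M.~G. (2018).
Linear factor copula models and their properties.
\emph{Scandinavian Journal of Statistics}, 45:861--878.

\bibitem[Li et~al.(2026)]{li2026}
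Li, R., Hector, E.~C., Reich, B.~J., and Majumder, R. (2026).
A new mixture model for spatiotemporal exceedances with flexible tail dependence.
arXiv:2602.13158.

\bibitem[Majumder et~al.(2024)]{majumder2024}
Majumder, R., Reich, B.~J., and Shaby, B.~A. (2024).
Modeling extremal streamflow using deep learning approximations and a flexible spatial process.
\emph{Annals of Applied Statistics}, 18:1519--1542.

\bibitem[Wadsworth and Tawn(2012)]{wadsworth2012}
Wadsworth, J.~L. and Tawn, J.~A. (2012).
Dependence modelling for spatial extremes.
\emph{Biometrika}, 99:253--272.

\bibitem[Zhang et~al.(2023)]{zhang2023}
Zhang, Z., Bolin, D., Engelke, S., and Huser, R. (2023).
Extremal dependence of moving average processes driven by exponential-tailed L\'evy noise.
Preprint, cited from memory.

\end{thebibliography}

\section*{Appendix A -- Proof of Theorem 1}

The four pairs $(R_k,R_k')$ are independent of one another. By \eqref{e:simple}, $R_k=R_k'$ for $k\in\{1,2\}$ in (a), for $k\in\{1,3\}$ in (b), and for $k=1$ in (c). For every other $k$, the variables $R_k$ and $R_k'$ are independent. So we must show that $\chi>0$ if $R_j=R_j'$, and that $\chi=0$ if $R_j$ and $R_j'$ are independent.

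The variables $U=e^{-R_j}$ and $U'=e^{-R_j'}$ are uniform on $(0,1)$, and $(U,U')$ is independent of $(A,A')$. With $u=e^{-y/\lambda_j}$,
\begin{equation}\label{e:events}
\{X>y\}=\{U<uA\},\qquad \{X'>y\}=\{U'<uA'\}.
\end{equation}
Since $0\le a_k<1$ for $k\ne j$, we have $A,A'\ge1$ and $EA=\prod_{k\ne j}(1-a_k)^{-1}<\infty$.

Condition on $(A,A')$ and let $y\to\infty$, so that $u\to0$. Each of the three integrands below lies between $0$ and $A$, so dominated convergence applies. For the margin,
\begin{equation}\label{e:margin}
u^{-1}P(X>y)=E\min(A,u^{-1})\longrightarrow EA.
\end{equation}

\paragraph{Case 1: $R_j=R_j'$.} Here $U=U'$, so
\[
u^{-1}P(X>y,\,X'>y)=E\min(A,A',u^{-1})\longrightarrow E\min(A,A')\ge1.
\]

\paragraph{Case 2: $R_j$ and $R_j'$ independent.} Here the conditional probabilities multiply, so
\[
u^{-1}P(X>y,\,X'>y)=E\{\min(A,u^{-1})\min(uA',1)\}\longrightarrow0.
\]

Dividing by \eqref{e:margin} gives $\chi=E\min(A,A')/EA>0$ in Case~1 and $\chi=0$ in Case~2. \hfill$\square$

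\section*{Appendix B -- Proof of Corollary 1}

At most one weight is zero, so $N$ is not empty. The sums $T=\sum_{k\in N}a_kR_k$ and $T'=\sum_{k\in N}a_kR_k'$ are independent and identically distributed. Since $\chi>0$, we have $j\notin N$. Hence $A=Be^{T}$ and $A'=Be^{T'}$, with a common factor $B$ that is independent of $(T,T')$. Its mean cancels in \eqref{e:chisimple}, which leaves
\[
\chi=\frac{Ee^{\min(T,T')}}{Ee^{T}}=\Big\{\prod_{k\in N}(1-a_k)\Big\}\,Ee^{\min(T,T')}.
\]
By partial fractions, $Ee^{-zT}=\prod_{k\in N}(1+a_kz)^{-1}=\sum_{k\in N}w_k(1+a_kz)^{-1}$ for $z\ge0$. Thus $P(T>x)=\sum_{k\in N}w_ke^{-x/a_k}$ for $x\ge0$. Squaring and differentiating shows that $\min(T,T')$ has density $\sum_{k,l\in N}w_kw_l\,r_{kl}e^{-r_{kl}x}$, where $r_{kl}=1/a_k+1/a_l>1$. Therefore
\[
Ee^{\min(T,T')}=\sum_{k,l\in N}w_kw_l\,\frac{r_{kl}}{r_{kl}-1}
=\sum_{k,l\in N}\frac{w_kw_l\,(a_k+a_l)}{a_k+a_l-a_ka_l},
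\]
as required. \hfill$\square$

\section*{Appendix C -- Proof of Theorem 2}

Define $U$, $U'$ and $u$ as in Appendix~A. The four processes are independent, so $(U,U')$ is again independent of $(A,A')$, the mean $EA$ is finite, and \eqref{e:events} and \eqref{e:margin} still hold. Write $C(v,w)=P(U<v,\,U'<w)$ for $v,w>0$. Then
\begin{equation}\label{e:general}
u^{-1}P(X>y,\,X'>y)=E\{u^{-1}C(uA,uA')\},\qquad 0\le u^{-1}C(uA,uA')\le A.
\end{equation}
By dominated convergence, it suffices to find the limit of $u^{-1}C(ua,ub)$ as $u\to0$ for fixed $a,b>0$. By the definition of model \eqref{e:full}, $(R_j,R_j')$ is a Brown--Resnick pair for the indices $j$ listed in (a)--(c). For every other $j$ it is an independent pair or an inverted Brown--Resnick pair.

\paragraph{Case 1: a Brown--Resnick pair.} Here $U=1-e^{-1/Z}$ and $U'=1-e^{-1/Z'}$. For small $u$, inclusion--exclusion and \eqref{e:BR} give
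\[
C(ua,ub)=ua+ub-1+\exp\big[-\ell\{-\log(1-ua),-\log(1-ub)\}\big].
\]
The function $\ell$ is continuous and homogeneous of degree one, and $EL=1$. Hence
\[
u^{-1}C(ua,ub)\longrightarrow a+b-\ell(a,b)=E\min(a,bL).
\]
Together with \eqref{e:general} and \eqref{e:margin}, this proves \eqref{e:chifull}. The limit is positive because $A$, $A'$ and $L$ are positive.

\paragraph{Case 2: an independent or inverted pair.} Here $C(v,v)=v^{\theta}$ for $0<v<1$, with $\theta>1$. Indeed, $\theta=2$ for an independent pair. For an inverted pair, $U=e^{-1/Z}$ and $U'=e^{-1/Z'}$, so \eqref{e:BR} gives $\theta=E\max(1,L)$, which exceeds one because $P(L>1)>0$. For small $u$ it follows that
\[
u^{-1}C(ua,ub)\le u^{\theta-1}\max(a,b)^{\theta}\longrightarrow0,
\]
and so $\chi=0$. \hfill$\square$

\end{document}
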